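# A SHORT PROOF OF THE NECESSARY CONDITIONS FOR $L_1$-CONVERGENCE OF KERNEL REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $m_n$ be the kernel estimator, with window size $h_n$, of $m(x)=E(Y|X=x)$, $x\in R^d$. Assume that $X$ has a density, that $E|Y|<\infty$, and that the kernel lies between two positive multiples of the indicator of a ball centered at zero. We give a short proof of Sun's theorem that $L_1$-convergence of $m_n$ in probability forces $nh_n^d\to\infty$ and $h_n\to0$. The first conclusion requires that $m$ is not zero, and the second that $m$ differs from its kernel average at every fixed window size. These provisos correct the original statements, and each is shown to be necessary. The logarithmic moment, the boundedness of the density and the continuity of the kernel assumed by Sun are not needed.

## § 1. Introduction and Results

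Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of an $R^d\times R$-valued pair $(X,Y)$. Write $F$ for the law of $X$, and fix a finite Borel version of $m(x)=E(Y|X=x)$. The estimator of Watson [1] and Nadaraya [2] is

$$m_n(x)=\sum_{i=1}^n Y_iK\Big(\frac{X_i-x}{h_n}\Big)\Big/\sum_{i=1}^n K\Big(\frac{X_i-x}{h_n}\Big),\tag{1.1}$$

where $h_n>0$ is nonrandom and $0/0=0$. Its $L_1$-error is

$$J_n=\int|m_n(x)-m(x)|\,dF(x).\tag{1.2}$$

The kernel is a Borel function such that

$$C_1I_{(\|x\|\le\beta)}\le K(x)\le C_2I_{(\|x\|\le\beta)}\tag{1.3}$$

for some positive $\beta,C_1,C_2$. The norm is either the Euclidean or the maximum norm.

If $E|Y|<\infty$, the two conditions

$$h_n\to0,\tag{1.4}$$

$$nh_n^d\to\infty\tag{1.5}$$

together give $EJ_n\to0$, and therefore

$$J_n\to0\quad\text{in probability}.\tag{1.6}$$

See Devroye and Wagner [3], and also Spiegelman and Sacks [4].

Sun [5] studied the converse for a single, given distribution of $(X,Y)$. The analogous converse for density estimators is due to Devroye [6]. There is also an equivalence theorem of Devroye and Krzyżak [7] for bounded $Y$. As we recall it, its necessity part assumes convergence for all distributions, so that a convenient one may be chosen. For a given distribution we know of no proof other than Sun's.

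**Our standing assumptions are that $K$ satisfies (1.3), that $F$ has a density $f$, and that $E|Y|<\infty$.** We begin with (1.5).

**Theorem 1.** *If $F\{x:m(x)=0\}<1$, then (1.6) implies (1.5).*

For (1.4) we need the kernel average

$$g_r(x)=E\Big\{YK\Big(\frac{X-x}{r}\Big)\Big\}\Big/EK\Big(\frac{X-x}{r}\Big),\qquad r>0.$$

Its denominator is positive on the support of $F$.

**Theorem 2.** *If*

$$F\{x:g_r(x)=m(x)\}<1\quad\text{for every }r>0,\tag{1.7}$$

*then (1.6) implies (1.4).*

Condition (1.7) rules out $m=0$. So under (1.7), the convergence (1.6) is equivalent to (1.4) and (1.5) together.

These results correspond to Theorems 1 and 2 of [5]. That paper also assumes $E|Y|\log^+|Y|<\infty$ throughout, (1.4) in Theorem 1, and boundedness of $f$ and continuity of $K$ near zero in Theorem 2. We drop all four assumptions. On the other hand, neither statement in [5] is true exactly as printed, and we have made two corrections.

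First, Theorem 1 of [5] does not exclude $m=0$. If $Y\equiv0$, then $J_n=0$ for all window sizes. The exclusion is used tacitly in the choice of $\varepsilon_0$ at the end of the original proof.

Second, Theorem 2 of [5] has, in place of $g_r(x)$ in (1.7), the mean $g(n,r,x)$ of $m_n(x)$ at window size $r$. For a counterexample, let $X$ be a standard normal variable conditioned on $|X|\ge1$, let $Y=\operatorname{sign}X$, and let $K=I_{[-1,1]}$. For every $n$, every $r$ and every $x$ in the support,

$$|g(n,r,x)|\le1-\big(1-F([x-r,x+r])\big)^n<1=|m(x)|.$$

Thus all the printed hypotheses hold. But if $h_n\equiv1$, then $m_n(x)=m(x)$ on the support unless the window about $x$ is empty. Hence

$$EJ_n=\int\big(1-F([x-1,x+1])\big)^n\,dF(x)\to0.$$

The last step of the original proof needs $\liminf_n\int|g(n,r,x)-m(x)|\,dF(x)>0$, and positivity for each $n$ does not give this. By Lemma 2 below, the condition needed there is exactly (1.7).

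The next theorem shows that both corrections are forced. It is not used in the proofs of Theorems 1 and 2.

**Theorem 3.** (a) *If $m=0$ $F$-a.e., there are window sizes with $h_n\to0$, $nh_n^d\to0$ and $EJ_n\to0$.*

(b) *If $g_r=m$ $F$-a.e. for some $r>0$, then $EJ_n\to0$ for $h_n\equiv r$.*

Consequently, Theorems 1 and 2 cover every distribution and kernel for which the corresponding assertion of [5] is true.

We keep two ideas from [5]: looking at empty windows, and distinguishing finite from infinite limit points of $h_n$. As we recall, both already occur in [6]. The simplification is that the proofs of Theorems 1 and 2 never evaluate the mean of the ratio (1.1). For Theorem 1, Jensen's inequality bounds the error on the empty windows directly. For Theorem 2, we clear the random denominator before taking expectations. These two steps remove the maximal inequality, the differentiation theorem, the inverse binomial moments and both four-term decompositions used in [5].

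Below, $S_{x,r}$ is the closed ball with center $x$ and radius $r$, $t^+=\max(t,0)$, and $h$ stands for $h_n$. We also put

$$\Delta_r(x)=E\Big\{(m(x)-Y)K\Big(\frac{X-x}{r}\Big)\Big\}=\int(m(x)-m(u))K\Big(\frac{u-x}{r}\Big)\,dF(u).\tag{1.8}$$

On the support of $F$ we have $\Delta_r(x)=(m(x)-g_r(x))\,EK((X-x)/r)$. So (1.7) says that no $\Delta_r$ vanishes $F$-a.e.

## § 2. Proofs of the Theorems

*Proof of Theorem 1.* Put $w=\min(|m|f,1)$ and $a=\int w(x)\,dx$. Then $0<a\le E|Y|$. Let $p_n(x)=F(S_{x,\beta h})$, and let $v$ be the volume of $S_{0,\beta}$. By Fubini's theorem,

$$\int w(x)p_n(x)\,dx\le\int p_n(x)\,dx=vh^d.$$

If $S_{x,\beta h}$ contains no sample point, then $m_n(x)=0$. Therefore

$$\min(J_n,a)\ge\int w(x)\,I_{(X_1,\dots,X_n\notin S_{x,\beta h})}\,dx.$$

Take expectations, and apply Jensen's inequality with the probability density $w/a$:

$$E\min(J_n,a)\ \ge\ \int w(x)(1-p_n(x))^n\,dx\ \ge\ a\Big[\Big(1-\frac{vh^d}{a}\Big)^+\Big]^n.\tag{2.1}$$

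By (1.6), the left side tends to zero. If $nh^d\le b<\infty$ along a subsequence, the right side has lower limit at least $ae^{-vb/a}>0$ along it. This is impossible, so (1.5) holds. $\square$

**Lemma 1.** *If (1.6) holds, then $\int|\Delta_{h_n}|\,dF\to0$.*

*Proof.* Clearing the denominator in (1.1) gives

$$\frac1n\sum_{i=1}^n(m(x)-Y_i)K\Big(\frac{X_i-x}{h}\Big)=(m(x)-m_n(x))\cdot\frac1n\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big).\tag{2.2}$$

This also holds when the denominator vanishes, since both sides are then zero. Let $T_n$ be the $L_1(F)$-norm of the function of $x$ in (2.2). The right and left sides give, respectively,

$$T_n\le C_2J_n,\qquad T_n\le C_2\Big(E|Y|+\frac1n\sum_{i=1}^n|Y_i|\Big).$$

By the first bound, $T_n\to0$ in probability. The second bound converges in $L_1$ by the law of large numbers, so $(T_n)$ is uniformly integrable. Hence $ET_n\to0$. Since the left side of (2.2) has mean $\Delta_h(x)$, we have $\int|\Delta_h|\,dF\le ET_n\to0$. $\square$

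*Proof of Theorem 2.* Suppose that (1.6) holds and (1.4) fails. By Lemma 1, there are a subsequence and a set $G$ with $F(G)=1$ such that, along the subsequence,

$$h\to r\in(0,\infty],\qquad \Delta_h(x)\to0\quad\text{for all }x\in G.\tag{2.3}$$

Suppose first that $r<\infty$. Then $K(\cdot/h)\to K(\cdot/r)$ in $L_1(R^d)$. This is the usual continuity of dilations: it is clear for continuous functions of compact support, and extends to $L_1$ by density. Along a further subsequence, the convergence holds Lebesgue-a.e. Since $F$ has a density, dominated convergence in (1.8) gives $\Delta_h(x)\to\Delta_r(x)$ for every $x$. Thus $\Delta_r=0$ on $G$, contrary to (1.7).

Now suppose that $r=\infty$. By (1.3),

$$\Delta_h(x)\ge C_1\int_{S_{x,\beta h}}(m(x)-m(u))^+\,dF(u)-C_2\int(m(u)-m(x))^+\,dF(u).$$

Write $Z=m(X)$ and pass to the limit using (2.3). For $x\in G$ we obtain

$$C_1(m(x)-EZ)\le C_1E(m(x)-Z)^+\le C_2E(Z-m(x))^+.$$

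Choose $x_k\in G$ with $m(x_k)\to\operatorname{ess\,sup}Z$, where the value $+\infty$ is allowed. Along these points the last term tends to zero, by dominated convergence. Hence $\operatorname{ess\,sup}Z\le EZ$, and $m$ is constant $F$-a.e. Then $\Delta_1=0$ $F$-a.e., again contrary to (1.7). $\square$

This completes the proof of necessity. The rest of the paper serves only to justify the two corrections. The following lemma uses the standard covering argument for window estimators (see [3, 4]).

**Lemma 2.** *If $h_n\equiv r>0$, then $E\int|m_n-g_r|\,dF\to0$. In particular, $g(n,r,\cdot)\to g_r$ in $L_1(F)$.*

*Proof.* Put $\rho=\beta r$. For $x$ in the support of $F$, let $A(x)=E(|Y|\mid X\in S_{x,\rho})$.

Any ball $S_{u,\rho}$ can be partitioned into $N=N(d)$ Borel sets of diameter at most $\rho$. If $x$ lies in one such set $B$, then $F(S_{x,\rho})\ge F(B)$. Hence $\int_{S_{u,\rho}}dF(x)/F(S_{x,\rho})\le N$, and Fubini's theorem gives

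$$\int A\,dF=E\Big\{|Y|\int_{S_{X,\rho}}\frac{dF(x)}{F(S_{x,\rho})}\Big\}\le N\,E|Y|<\infty.$$

Let $A_n(x)$ be the arithmetic mean of those $|Y_i|$, $i\le n$, for which $X_i\in S_{x,\rho}$, and let it be zero if there are none. Conditioning on the set of such indices shows that $EA_n(x)\le A(x)$. By the strong law, $A_n(x)\to A(x)$ and $m_n(x)\to g_r(x)$ a.s. for each $x$ in the support. Dominated convergence now gives

$$E\int|A_n-A|\,dF\le2E\int(A-A_n)^+\,dF\to0.$$

Since $|m_n|\le(C_2/C_1)A_n$, the sequence $(m_n)$ is uniformly integrable with respect to $P\times F$. It therefore converges to $g_r$ in $L_1(P\times F)$. The second assertion follows from $|g(n,r,x)-g_r(x)|\le E|m_n(x)-g_r(x)|$. $\square$

*Proof of Theorem 3.* Part (b) is immediate from Lemma 2. For (a), note that $|m_n(x)|\le\sum_{i=1}^n|Y_i|I_{(\|X_i-x\|\le\beta h)}$. Since $m=0$ $F$-a.e.,

$$EJ_n\le nE\{|Y|\,F(S_{X,\beta h})\}.$$

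For fixed $n$, this bound tends to zero as $h\downarrow0$, because $F$ has no atoms and $E|Y|<\infty$. Choose $h_n\in(0,n^{-2}]$ so that it is at most $1/n$. Then $h_n\to0$, $nh_n^d\to0$ and $EJ_n\to0$. $\square$
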